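# A Sharp Computational Threshold for Team Selection under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the forecasts of $n$ experts over $k$ rounds, the Team Selection problem asks for the subset whose average forecast has the least squared error. We locate the point at which Gaussian instances become tractable. Let outcomes and forecasts be independent normal variables with a common mean. The outcomes have a fixed standard deviation $\sigma_0$, and the experts' standard deviations are uniform on a fixed positive interval $[\sigma_-,\sigma_+]$. Put $k^*=2(\sigma_+/\sigma_0)^2\ln n$. For every $k\ge(1+\varepsilon)k^*$, a tabu search with unlimited memory and backtracking finds the exact optimum in time polynomial in $n$ and $k$, with high probability. For $k\le(1-\varepsilon)k^*$, even an $\exp(n^c)$-approximation, for some $c>0$, is as hard as approximating worst-case lattice problems within polynomial factors.

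More generally, let arbitrary bounded data be perturbed by independent Gaussian noise of constant size. If $k=\Omega(\log n)$ and the optimum is $\Omega(k)$, the search takes time $\exp(O(\sqrt{k\log n}))$ with high probability. This exponent is optimal under randomized Gap-ETH. For $k=O(\log n)$ and i.i.d. experts, the threshold is determined by the halfspace depth of the outcome vector.

**Keywords:** Team Selection · Opinion Pooling · Tabu Search · Smoothed Analysis · Average-Case Hardness

## 1 Introduction

An organization that relies on expert forecasts has to decide whom to consult. Fazli et al. (2014) proposed choosing the team whose average opinion would have done best on past tasks. They proved that finding the best team of a given size is NP-hard. Yet on simulated instances with 15 experts, their tabu search came very close to the optimum. In this work we ask when large instances of this kind can be solved, and why.

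Let $x\in\mathbb R^k$ list the outcomes of the past $k$ rounds, and let $y_i\in\mathbb R^k$ be the prediction profile of expert $i\in[n]$. A *team* is a nonempty set $S\subseteq[n]$. Its Sum of Squared Errors (SSE) is
$$f(S)=\Big\|x-\frac1{|S|}\sum_{i\in S}y_i\Big\|^2. \tag{1}$$
We write $\mathrm{OPT}_m$ for the least SSE of a team of size $m$. The size may be prescribed or free. A *swap* exchanges a member for a nonmember, and a *local optimum* is a team that no swap improves.

Throughout, $A\ge1$ is a constant and the data have the form
$$x=\mu_0+\sigma_0g_0,\qquad y_i=\mu_i+\sigma_ig_i, \tag{2}$$
where $g_0,\dots,g_n$ are independent standard Gaussian vectors. The parameters are arbitrary, subject to $\|\mu_i\|\le A\sqrt k$ and $1/A\le\sigma_i\le A$ for $0\le i\le n$. Our algorithm does not know them. We prove the following.

- **An exact algorithm** (Sec. 3). Suppose that $k=\Omega(\log n)$ and $\mathrm{OPT}_m=\Omega(k)$. With high probability, a tabu search with backtracking finds the best team of size $m$, from every start, in time $\exp(O(\sqrt{k\log n}))$. The time is polynomial in $n$ and $k$ if $k=O(\log n)$, or if the experts share one mean vector. In these two cases there are only polynomially many local optima, all within $O(\log nk)$ swaps of the best team.
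- **Two lower bounds** (Sec. 2). Finding a team with error $\exp(-n^{\Omega(1)})$ is as hard as worst-case lattice problems, provided the model can be sampled efficiently. Also, the exponent $\sqrt{k\log n}$ cannot be improved under randomized Gap-ETH.
- **A sharp threshold** (Sec. 4). Let the experts be i.i.d., let $k=O(\log n)$, and let $q(x)$ be the halfspace depth of $x$ under the law of a profile. For $m=n^{\Omega(1)}$, the algorithm applies when $nq(x)\le mn^{-\varepsilon}$, and the lattice bound applies when $nq(x)\ge mn^{\varepsilon}$. For the normal scenarios of Fazli et al., this gives the critical number of rounds with its exact leading constant.

Below, $c$, $C$ and implied constants are positive and depend only on the fixed parameters of the statement at hand. "With high probability" refers to $n\to\infty$. Algorithms access the real data by reading binary digits.

### 1.1 Related works

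Worst-case results for this family of problems are negative. Besides the theorem of Fazli et al. (2014), Eremeev et al. (2016) ruled out every approximation ratio, unless P = NP, for minimizing the squared norm of a subset sum divided by the subset's size.

Model (2) belongs to smoothed analysis (Spielman and Teng, 2004), which Röglin and Vöcking (2007) applied to integer programming. The closest exact algorithms are those of Dey et al. (2021) and Borst et al. (2020) for random binary linear programs. With $k$ Gaussian constraints, the latter obtain time $n^{\mathrm{poly}(k)}$, which is polynomial for fixed $k$. We borrow their idea of counting solutions of small total reduced cost. Our objective is quadratic, and our polynomial bound allows $k$ to grow. Smoothed analyses of quadratic local search (Etscheid and Röglin, 2015; Angel et al., 2017) bound the time needed to reach a local optimum, whereas we reach the global one.

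The nearest precedent for our threshold is one-dimensional. Borgs et al. (2004) showed that number partitioning with a cardinality constraint has a phase with many perfect partitions and a phase in which sorting is optimal. Gamarnik and Zadik (2017) found a geometric phase transition for binary regression with a planted solution. Vafa and Vaikuntanathan (2025) based the hardness of random number partitioning on worst-case lattice problems, and our Theorem 1 adapts their approach.

Dyer et al. (1992) used halfspace depth (Tukey, 1975) to decide when a point lies in a random convex hull. Second-moment arguments for multidimensional subset sums appear in Borst et al. (2020) and Becchetti et al. (2022). We use both ideas in Sec. 4. The scores in Sec. 3 remove an expert's influence on the team's residual, in the spirit of the correction term of Thouless et al. (1977).

## 2 Hardness

We begin with an estimate used throughout. Put $L=\ln(nk)$ and suppose that $k\ge\delta\ln n$ for a constant $\delta>0$, so that $L=O(k)$. Let $\mathcal G$ be the event that
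$$|\langle g_i,g_j\rangle-k\mathbf 1_{i=j}|\le C\sqrt{kL},\qquad |\langle g_i,\mu_j\rangle|\le C\sqrt{kL}\qquad(0\le i,j\le n).$$
For large $C$, Bernstein's inequality gives $\Pr(\mathcal G)\ge1-1/(nk)$. On $\mathcal G$, expanding the square shows that every team of size $m$ satisfies
$$f(S)=\Big\|\mu_0-\frac1m\sum_{i\in S}\mu_i\Big\|^2+k\Big(\sigma_0^2+\frac1{m^2}\sum_{i\in S}\sigma_i^2\Big)+O(\sqrt{kL}). \tag{3}$$
In particular, on $\mathcal G$ every team has $f(S)\ge k/(2A^2)$ once $k/\ln n$ exceeds a constant depending on $A$.

Call a task *lattice-hard* if the following holds. Any randomized polynomial-time algorithm that performs it with probability bounded away from zero, for all large $n$, yields a randomized polynomial-time algorithm that approximates the Shortest Independent Vectors Problem (SIVP) within a polynomial factor on every lattice. Call the model *samplable* if $k$, any prescribed size $m$, and the possibly random parameters in (2) can be generated in time polynomial in $n$ and the number of digits.

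We use the following result (Micciancio and Regev, 2007; Gentry et al., 2008). Let $N$ and $\beta$ be polynomially bounded in $d$, and let $p\ge\beta\,\omega(\sqrt{d\log d})$ be prime. Suppose that, for uniform $Q\in\mathbb Z_p^{d\times N}$, one can efficiently find with non-negligible probability a nonzero $z\in\mathbb Z^N$ with $Qz\equiv0\pmod p$ and $\|z\|\le\beta$. Then SIVP in dimension $d$ can be efficiently approximated within $\tilde O(\beta\sqrt d)$.

**Theorem 1.** *In any samplable model (2), and for any fixed $0<\gamma\le1$, finding a team with $f(S)\le\exp(-n^\gamma)$ is lattice-hard.*

*Proof.* Given $d$, put $n=\lceil d^{2/\gamma}\rceil$ and $\beta=n^2$, and choose a prime $p\in[n^3,2n^3]$. Let $Q=[Q_1\,|\,Q_2]$ be uniform, with blocks of $n$ and $d$ columns. With probability $1-o(1)$ the matrix $Q_2$ is invertible, and then $W=Q_2^{-1}Q_1$ is uniform. Let $U_i\in[0,1)$ have first base-$p$ digits $W_{1i},\dots,W_{di}$, followed by independent uniform digits. The $U_i$ are independent and uniform.

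Sample an instance of (2), and replace the first forecast of each expert by
$$x_1+n^{-2}\big(\lfloor n^2(y_{i1}-x_1)\rfloor+U_i\big).$$
Given $x$ and the parameters, this averages the density of $y_{i1}$ over intervals of length $n^{-2}$. The derivative of that density has $L^1$ norm $O(1)$, so the law of the whole instance changes by $O(1/n)$ in total variation. The polynomially many digits that an algorithm reads can be generated efficiently with a further error $o(1)$.

Suppose the algorithm returns $S$ with $f(S)\le\exp(-n^\gamma)$. Then $\sum_{i\in S}U_i$ is within $n^3\exp(-n^\gamma/2)\le p^{-d}$ of an integer. So for $1\le l\le d$, the number $p^l\sum_{i\in S}U_i$ is within $1$ of a multiple of $p$. Modulo $p$, each $p^lU_i$ lies in $[W_{li},W_{li}+1)$. Hence $\sum_{i\in S}W_{li}$ is within $n+1$ of a multiple of $p$.

We can therefore compute an integer vector $z'$ with $W\mathbf 1_S+z'\equiv0$ and $\|z'\|_\infty\le n+1$. The vector $z=(\mathbf 1_S,z')$ is nonzero, has norm at most $n^2$, and satisfies $Qz\equiv0$. ∎

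The next bound concerns instances whose optimum is large. Randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts that, for some $\rho,\zeta>0$, no randomized $O(2^{\rho N})$-time algorithm distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates at least $\zeta N$ clauses. Standard linear-size reductions transfer it to 1-in-3-SAT with a bounded number of occurrences of each variable.

**Theorem 2.** *Under randomized Gap-ETH, there is $c>0$ such that no algorithm finds an optimal team of prescribed size with probability $2/3$, in every model (2), in time $\mathrm{poly}(n,k)\exp(c\sqrt{k\ln n})$. This holds even for $A=1$ and $k/\ln n\to\infty$.*

*Proof.* Split the variables of a 1-in-3-SAT instance evenly into $m=\lceil\sqrt N\rceil$ blocks. Create one expert for each block and each assignment to it, so that $\ln n=\Theta(N/m)$.

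Give expert $i$ a vector $a_i$ with one coordinate for each clause and one for each block. A clause coordinate counts the literals of that clause made true by the expert's partial assignment. The coordinate of the expert's own block is $\sqrt{N/m}$, and the other block coordinates are zero. Let $a_0$ equal $1$ on clauses and $\sqrt{N/m}$ on blocks. Then $\|a_i\|^2=O(N/m)$ and $\|a_0\|^2=O(N)$.

A satisfying assignment gives a team of size $m$ with $\sum_Sa_i=a_0$. In the other case, suppose that $j$ blocks are not represented exactly once in a team $S$. They contribute at least $jN/m$ to $\|a_0-\sum_Sa_i\|^2$. At least $\zeta N-O(jN/m)$ clauses avoid these blocks and are violated, and each contributes at least $1$. So $\|a_0-\sum_Sa_i\|^2=\Omega(N)$.

Let $k=\lceil Km^2\ln n\rceil$ for a large constant $K$. With high probability, a normalized Gaussian map $\Pi$ into $\mathbb R^k$ preserves, within a factor $2$, the norms of all the $a_i$ and of the at most $n^m$ residuals. Put
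$$\mu_i=c'\sqrt{km/N}\,\Pi a_i,\qquad \mu_0=c'\sqrt{km/N}\,\Pi a_0/m,$$
where the constant $c'$ makes all norms at most $\sqrt k$. Add noise with every $\sigma_i=1$.

In the first case, the first term of (3) vanishes for some team of size $m$. In the second, it is $\Omega(k/m)$ for all of them. The second term is always $k(1+1/m)$, and the error is $O(K^{-1/2}k/m)$. For large $K$, the SSE of an optimal team thus separates the cases. Finally, $\sqrt{k\ln n}=O(N)$ and $\mathrm{poly}(n,k)=2^{o(N)}$. ∎

## 3 Tabu Search

Our search uses the swap neighborhood of Fazli et al. (2014), with two changes. A visited team stays tabu forever, and the search may resume from any visited team. It is thus a best-first search.

> **Algorithm 1** Tabu Search with Backtracking
>
> **Require:** the data, an initial team $S$ of size $m$, an integer *MaxIter*
>
> 1. *Tabu* ← $\{S\}$
> 2. **repeat** *MaxIter* times, or until all teams of size $m$ are in *Tabu*:
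> 3. &emsp;among the teams outside *Tabu* that are one swap from some team in *Tabu*, add one with least SSE to *Tabu*
> 4. **return** a team in *Tabu* with least SSE

With a priority queue, an iteration takes time polynomial in $n$ and $k$. Finite precision causes no difficulty. For $S\ne T$, the difference $f(S)-f(T)$ is a quadratic in a single Gaussian coordinate, with leading coefficient of size at least $(An)^{-2}$. By a union bound, with high probability all such differences exceed $2^{-5n}$ in size, so $O(n+\log k)$ digits suffice.

Define
$$B=\max_{1\le i,j\le n}\|\mu_i-\mu_j\|,\qquad H=L+B\sqrt L .$$

**Theorem 3.** *Fix $A$ and $\delta$, and consider model (2) with $k\ge\delta\ln n$. With probability at least $1-C/(nk)$, the following hold for every $m$ with $\mathrm{OPT}_m\ge\delta k$.*

*(a) From every initial team of size $m$, Algorithm 1 visits an optimal team within $e^{CH}$ iterations.*

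*(b) There are at most $e^{CH}$ local optima of size $m$, and each is within $CH$ swaps of an optimal team.*

If $B=0$ or $k=O(\log n)$, then $H=O(L)$ and the time is polynomial. In all cases the time is $\exp(O(\sqrt{k\log n}))$. Indeed, $H=O(\sqrt{k\log n})$ for $k\le n^2$, and for larger $k$ there are only $2^n\le e^{\sqrt k}$ teams. For free size, we run the algorithm once for each $m$.

The proof assigns scores to all experts from the viewpoint of a team $S$. A local optimum nearly consists of the $m$ highest scores. But the law of the scores is dominated by one measure that does not depend on $S$, so few teams can have this property. The same count then controls all the teams that the search has to explore.

### 3.1 Teams with Nearly Top Scores

All teams in this section have size $m<n$. Write $d(S,T)=|S\setminus T|$. Given distinct scores $\eta_1,\dots,\eta_n$, let $\eta(T)=\sum_{i\in T}\eta_i$. Let $S_0$ index the $m$ largest scores, and let $\lambda$ be the $m$-th largest. For $t>0$, put
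$$J_t=\min\big(m,\ \#\{i:|\eta_i-\lambda|\le t\}\big),\qquad \mathcal B_t=\{T:\eta(S_0)-\eta(T)\le3tJ_t\}.$$
Both increase with $t$. Note that
$$\eta(S_0)-\eta(T)=\sum_{i\in T\triangle S_0}|\eta_i-\lambda|. \tag{4}$$
Call $S$ *$t$-separated* if $\eta_j\le\eta_i+t$ for all $i\in S$ and $j\notin S$.

**Lemma 1.** *If $S$ is $t$-separated and $\eta(S)-\eta(T)\le t\,d(S,T)$, then $T\in\mathcal B_t$ and $d(S,T)\le3J_t$. In particular, $S\in\mathcal B_t$.*

*Proof.* Let $N$ count the scores within $t$ of $\lambda$, and put $d_1=d(S_0,S)$ and $d_2=d(S_0,T)$. Pair the elements $i\in S\setminus S_0$ with the elements $j\in S_0\setminus S$. Each pair has $\eta_i\le\lambda\le\eta_j\le\eta_i+t$. Hence $2d_1\le N$ and $\eta(S_0)-\eta(S)\le td_1$. By (4) and $d(S,T)\le d_1+d_2$,
$$t(2d_2-N)\le\eta(S_0)-\eta(T)\le t(2d_1+d_2).$$
So $d_2\le2N$, and $2d_1+d_2\le3\min(m,N)$. Both claims follow. ∎

The *hazard rate* of a law with density $p$ and upper tail $G$ is $p/G$. For the standard normal law, its value at $z$ is at most $1+\max(z,0)$.

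**Lemma 2.** *If the scores are independent with hazard rates at most $\Lambda$, then $\mathbb E|\mathcal B_t|^2\le Ce^{C\Lambda tm}$ for an absolute constant $C$.*

*Proof.* Put $a=2^{22}$, $\beta=\max(1/t,8a\Lambda)$ and $Z=\prod_i(1+e^{-\beta|\eta_i-\lambda|})$. By (4), $|\mathcal B_t|\le e^{3\beta tJ_t}Z$. If $\beta=1/t$, then $Z\ge(1+1/e)^{J_t}$, so $e^{3J_t}\le Z^{10}$. Otherwise $\beta tJ_t\le8a\Lambda tm$. In both cases,
$$|\mathcal B_t|^2\le e^{48a\Lambda tm}Z^{22}\le e^{48a\Lambda tm}\,Y,\qquad Y=\prod_i\big(1+ae^{-\beta|\eta_i-\lambda|}\big).$$

Let $p_i$ and $G_i$ be the density and upper tail of $\eta_i$. Since $\ln G_i$ is $\Lambda$-Lipschitz, $p_i(z')\le\Lambda e^{\Lambda|z'-z|}G_i(z)$. So for every fixed $z$,
$$\mathbb E\big[ae^{-\beta|\eta_i-z|}\big]\le\rho\,G_i(z),\qquad \rho=4a\Lambda/\beta\le\tfrac12 .$$
Split $\mathbb EY$ according to the index $j$ of the $m$-th largest score, its value $z$, and the set $I$ of the $m-1$ indices above it. This gives
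$$\mathbb EY\le(1+a)\sum_{j,I}\int p_j(z)\prod_{i\in I}(1+\rho)G_i(z)\prod_{i\notin I\cup\{j\}}\big(1-(1-\rho)G_i(z)\big)\,dz .$$
Now delete each score independently with probability $\rho$. The probability that at least $m$ scores survive is the same sum of integrals, with $(1-\rho)p_j$ in place of $p_j$ and $(1-\rho)G_i$ in place of $(1+\rho)G_i$. As this probability is at most one,
$$\mathbb EY\le(1+a)\Big(\frac{1+\rho}{1-\rho}\Big)^m\le(1+a)e^{3\rho m}.$$
Finally, $\rho\le4a\Lambda t$. ∎

### 3.2 The Scores Seen from a Team

Put $F=m^2f$ and $\tau=\sqrt k(\sqrt L+B)$. Since $L=O(k)$ and $B=O(\sqrt k)$,
$$\sqrt{kL}\le\tau,\qquad B^2+L\le C\tau,\qquad H=\tau\sqrt{L/k}\le\min(C\tau,\ \tau^2/k). \tag{5}$$
Call a team *stable* if no swap lowers $F$ by more than $\tau$. Every local optimum is stable.

Fix a team $S$. Define its residual, the noise in the residual, and the variance of that noise:
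$$v=mx-\sum_{i\in S}y_i,\qquad v^0=m\sigma_0g_0-\sum_{i\in S}\sigma_ig_i,\qquad M=m^2\sigma_0^2+\sum_{i\in S}\sigma_i^2=\Theta(m^2).$$
For $i\in[n]$, let $\gamma_i=\sigma_i^2\mathbf 1_{i\in S}$ and $r_i=\sigma_ig_i+\gamma_iv^0/M$. The $r_i$ are uncorrelated with $v^0$, so they are jointly independent of $v$. In each coordinate their covariance matrix is
$$\Sigma=D-\gamma\gamma^T/M,\qquad D=\mathrm{diag}(\sigma_1^2,\dots,\sigma_n^2).$$
Write $r_i=\xi_i\hat v+r_i^\perp$, where $\hat v=v/\|v\|$ and $r_i^\perp\perp v$. Given $v$, we have $\xi\sim N(0,\Sigma)$, and the $r_i^\perp$ are independent of $\xi$. The *scores seen from $S$* are
$$\eta_i=2\langle\mu_i,v\rangle+2\|v\|\xi_i-k\sigma_i^2. \tag{6}$$
We write $\mathcal B_t^S$ and $J_t^S$ for the objects of Sec. 3.1 built from these scores.

For a team $T$ with $d=d(S,T)\ge1$, let $u=\mathbf 1_T-\mathbf 1_S$. Put $h=\sum_{i\in S\setminus T}\sigma_i^2$ and $\omega=u^T\Sigma u=u^TDu-h^2/M$. Both are $O(d)$. Define
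$$\Delta_T=\eta(S)-\eta(T),\qquad w_T=\sum_iu_i(\mu_i+\xi_i\hat v),\qquad a_T=w_T+hv^0/M,$$
$$R_T=\sum_iu_ir_i^\perp,\qquad N_T=2\langle a_T,R_T\rangle+\|R_T\|^2-(k-1)\omega .$$
Then $\sum_iu_iy_i=a_T+R_T$.

Call $S$ a *candidate* if the following hold, where $C_1\ge1$ is a sufficiently large constant.

- (i) $\|v\|^2\ge\delta m^2k$.
- (ii) $|\xi_i|\le C_1\sqrt L$ for all $i$.
- (iii) $S$ is $C_1\tau$-separated for the scores (6).
- (iv) $\|a_T\|^2\le\|w_T\|^2+C_1k\,d(S,T)$ for all $T$.

This event depends only on $(v,\xi)$.

**Lemma 3.** *On $\mathcal G$, every stable team $S$ with $f(S)\ge\delta k$ is a candidate, and satisfies, for all $T$,*
$$F(T)-F(S)=\Delta_T+\|w_T\|^2+N_T+O(\tau d). \tag{7}$$

*Proof.* Condition (i) is the hypothesis. On $\mathcal G$,
$$\langle\sigma_ig_i,v\rangle=-k\gamma_i+O(m\sqrt{kL}),\qquad \langle\mu_i,v^0\rangle=O(m\sqrt{kL}),$$
and both $\langle v^0,v\rangle$ and $\|v^0\|^2$ equal $M(k+O(\sqrt{kL}))$. Hence $\|v\|\xi_i=\langle r_i,v\rangle=O(m\sqrt{kL})$, which gives (ii). It follows that $\langle w_T,v^0\rangle=O(dm\sqrt{kL})$. Since $d\le m$,
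$$\|a_T\|^2=\|w_T\|^2+kh^2/M+O(d\sqrt{kL}), \tag{8}$$
which gives (iv).

Next, $F(T)=\|v-\sum_iu_iy_i\|^2$. By (6) and the identity $\sum_iu_i\sigma_i^2+2h=u^TDu$, we have $-2\langle v,a_T\rangle=\Delta_T-k\,u^TDu+O(d\sqrt{kL})$. Therefore
$$F(T)-F(S)=\Delta_T+\Big\|\sum_iu_iy_i\Big\|^2-k\,u^TDu+O(d\sqrt{kL}). \tag{9}$$
The squared norm equals $\|a_T\|^2+(k-1)\omega+N_T$. Substituting (8) proves (7).

Finally, on $\mathcal G$ we have $\|y_j-y_i\|^2=k(\sigma_i^2+\sigma_j^2)+O(\tau)$ for $i\ne j$, by (5). So by (9), swapping $i\in S$ for $j\notin S$ changes $F$ by $\eta_i-\eta_j+O(\tau)$. Stability gives (iii). ∎

**Lemma 4.** *There is a constant $C_2$ such that, for all $s\ge C_1$,*
$$\mathbb E\sum_{S\text{ candidate}}|\mathcal B_{s\tau}^S|\le e^{C_2sH}.$$

*Proof.* We have $\Sigma\preceq D$ and $\det\Sigma/\det D=m^2\sigma_0^2/M\ge c$. So the density of $\xi$ is at most $C$ times that of $N(0,D)$. Let $\varphi_S$ be the density of $v/m$, and let $\varphi^*=\max_S\varphi_S$. For every $S$, the law of $(v/m,\xi)$ is then dominated by the single measure $C\varphi^*\otimes N(0,D)$. The map (6) from $(v,\xi)$ to the scores does not depend on $S$ either.

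Pass to this measure, drop condition (iv), and sum over $S$ inside the integral. By Lemma 1, at most $|\mathcal B_{s\tau}|$ teams satisfy (iii). The expectation in the statement is thus at most
$$C\Big(\int\varphi^*\Big)\ \sup_{v\text{ satisfying (i)}}\ \mathbb E_{\xi\sim N(0,D)}\big[\mathbf 1_{\text{(ii)}}\,|\mathcal B_{s\tau}|^2\big].$$

Replace the part of the law of each $\xi_i$ above $C_1\sqrt L$ by an exponential tail of rate one and the same mass. This leaves the last expectation unchanged, and the new hazard rates are $O(\sqrt L)$. By (i), the scores are now independent with hazard rates at most $\Lambda=C\sqrt L/(m\sqrt k)$. Since $\Lambda s\tau m=CsH$, Lemma 2 bounds the supremum by $e^{CsH}$.

It remains to bound $\int\varphi^*$. Each $\varphi_S$ is a spherical Gaussian density with mean $\mu_0-\frac1m\sum_S\mu_i$ and standard deviation in $[1/A,2A]$. Round the standard deviation up to a power of $1+1/k$. There are $O(k)$ possible values $\sigma$, and $\varphi_S$ is at most $e$ times the rounded density.

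For a finite set $K\subset\mathbb R^k$ and a standard Gaussian vector $g$, the inequality of McMullen (1991) and Vitale (1996) states that
$$\int\max_{\theta\in K}\frac{e^{-\|z-\theta\|^2/2\sigma^2}}{(2\pi\sigma^2)^{k/2}}\,dz\le\exp\Big(\frac1\sigma\,\mathbb E\max_{\theta\in K}\langle g,\theta\rangle\Big).$$
Our means lie in the convex hull of a set of $n$ points with diameter $B$, so the exponent is at most $AB\sqrt{2\ln n}$. Thus $\int\varphi^*\le Ck\,e^{CB\sqrt L}\le e^{CH}$. ∎

**Lemma 5.** *Condition on a value of $(v,\xi)$ for which $S$ is a candidate. For every $T\ne S$ and $s\ge1$,*
$$\Pr\big(|N_T|>\tfrac12\|w_T\|^2+s\tau d\big)\le4e^{-csH},\qquad \Pr\big(\|w_T\|^2+N_T<-s\tau d\big)\le4e^{-cs^2H}.$$

*Proof.* The vector $R_T$ is a centered spherical Gaussian in $v^\perp$, with variance $\omega=O(d)$ per coordinate. By (iv), $2\langle a_T,R_T\rangle$ has variance at most $Cd(W+dk)$, where $W=\|w_T\|^2$. Considering $W\ge dk$ and $W\le dk$ separately gives
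$$\frac{(W+s\tau d)^2}{d(W+dk)}\ge\tfrac12\min(s\tau,\ s^2\tau^2/k).$$
Apply the Gaussian tail bound to this term at level $(W+s\tau d)/2$. Apply Bernstein's inequality to $\|R_T\|^2-(k-1)\omega$ at level $s\tau d/2$. The first probability is then at most
$$4\exp\big(-c\min(s\tau,\ s^2\tau^2/k)\big), \tag{10}$$
and (5) gives the first claim.

The second event is contained in the first. Moreover, by (iv),
$$W+N_T\ge W-\|a_T\|^2-k\omega\ge-Cdk .$$
So the second event is empty unless $s\tau\le Ck$. In that case the minimum in (10) is at least $cs^2\tau^2/k\ge cs^2H$. ∎

### 3.3 Proof of Theorem 3

Fix $m$. We exclude three events, each of probability at most $e^{-2H}\le(nk)^{-2}$, so a union bound over $m$ gives the stated probability. Assume that $\mathcal G$ holds and that $\mathrm{OPT}_m\ge\delta k$. Let $S$ be any stable team, let $S^*$ be optimal, and put $d^*=d(S,S^*)$. By Lemma 3, $S$ is a candidate.

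**Step 1: teams with much lower scores are worse.** Let $s_0\ge\max(2,C_1)$ be a large constant, such that the error term in (7) is at most $s_0\tau d/4$ in size. Exclude the event that, for some $s\in\{s_0,2s_0,4s_0,\dots\}$, some candidate $S$ and some $T\in\mathcal B_{2s\tau}^S$,
$$\|w_T\|^2+N_T<-s\tau d/2 .$$
Candidacy and $\mathcal B^S_{2s\tau}$ depend only on $(v,\xi)$. So Lemmas 4 and 5 bound the probability of this event by $\sum_s4e^{2C_2sH-cs^2H}$, which is at most $e^{-2H}$ for large $s_0$.

If $\Delta_T>s_0\tau d$, choose $s$ in the list with $s\tau d<\Delta_T\le2s\tau d$. Lemma 1 puts $T$ in $\mathcal B_{2s\tau}^S$, and (7) gives $F(T)-F(S)\ge\Delta_T-\frac34s\tau d$. Thus
$$\Delta_T>s_0\tau\,d(S,T)\quad\Longrightarrow\quad F(T)-F(S)\ge\Delta_T/4>0. \tag{11}$$
In particular $\Delta_{S^*}\le s_0\tau d^*$, and Lemma 1 gives $d^*\le3J^S_{s_0\tau}$. Since also $S\in\mathcal B^S_{s_0\tau}$, for every $K>0$ we get
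$$\Delta_T\le K\tau d^*\quad\Longrightarrow\quad T\in\mathcal B^S_{(s_0+K)\tau}. \tag{12}$$

**Step 2: a low path joins $S$ to $S^*$.** Assume $d^*\ge1$, and fix $d^*$ disjoint swaps that turn $S$ into $S^*$. Both $\Delta_T$ and $w_T$ are additive over these swaps. By (iii), each swap contributes at least $-C_1\tau$ to $\Delta_T$. So each of the $2^{d^*}$ teams $T$ obtained from a subset of the swaps satisfies
$$-C_1\tau d^*\le\Delta_T\le2s_0\tau d^* .$$
By (12), all of them lie in $\mathcal B^S_{3s_0\tau}$.

Exclude the event that $|N_T|>\frac12\|w_T\|^2+s_1\tau d$ for some candidate $S$ and some $T\in\mathcal B^S_{3s_0\tau}$. For a large constant $s_1$, Lemmas 4 and 5 bound its probability by $e^{-2H}$. By (7), our $2^{d^*}$ teams now satisfy
$$\tfrac12\|w_T\|^2-C\tau d^*\le F(T)-F(S)\le\tfrac32\|w_T\|^2+C\tau d^*. \tag{13}$$
Taking $T=S^*$ gives $\|w_{S^*}\|^2\le C\tau d^*$.

By (ii) and (5), each swap contributes to $w_T$ a vector of squared norm $O(B^2+L)=O(\tau)$. Subtract from these vectors their mean $w_{S^*}/d^*$. The centered vectors sum to zero, so we can order them such that each has a nonpositive inner product with the sum of its predecessors. Their partial sums then have squared norm $O(\tau d^*)$. Restoring the mean changes a partial sum by at most $\|w_{S^*}\|$.

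By (13), performing the swaps in this order gives a path from $S$ to $S^*$ inside
$$\mathcal L_S=\{T:F(T)\le F(S)+C_3\tau d^*\},$$
for a constant $C_3$.

**Step 3: $\mathcal L_S$ is small.** Let $T\in\mathcal L_S$. By (11), either $\Delta_T\le s_0\tau\,d(S,T)$ or $\Delta_T\le4C_3\tau d^*$. By Lemma 1 or (12) respectively, $T\in\mathcal B^S_{s_2\tau}$, where $s_2=3s_0+4C_3$. By Lemma 4 and Markov's inequality, outside a third event of probability at most $e^{-2H}$,
$$\sum_{S\text{ candidate}}|\mathcal B^S_{s_2\tau}|\le e^{(C_2s_2+2)H}.$$
This bounds the number of stable teams, each $|\mathcal L_S|$, and each $2^{d^*}$. Part (b) follows.

**Step 4: the search.** Until the search visits a stable team, its latest team is the best so far and has a neighbor that is better by more than $\tau$. That neighbor is not tabu, so each iteration lowers $F$ by more than $\tau$. By (3), $F=O(n^2k)$, so a stable team $S$ is visited within $O(n^2k)\le e^{CH}$ iterations.

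From then on, as long as $S^*$ is unvisited, the first unvisited team on the path of Step 2 is eligible. Every iteration therefore visits a new team of $\mathcal L_S$. By Step 3, this happens at most $e^{CH}$ times, which proves (a). ∎

## 4 Comparison

Theorem 3 applies when the optimum is $\Omega(k)$, and Theorem 1 applies when it is $\exp(-n^{\Omega(1)})$. We now show that, for random populations of experts, almost nothing lies between these cases.

### 4.1 Easy and Hard Populations

Let the pairs $(\mu_i,\sigma_i)$, $i\in[n]$, be i.i.d. and independent of the noise. Their law may depend on $n$ and is arbitrary within the bounds of model (2). For an independent profile $y$ from this population, the *halfspace depth* of a given outcome vector $x$ is
$$q(x)=\min_{\|\theta\|=1}\Pr{}_y\big(\langle y-x,\theta\rangle\ge0\big).$$
Thus $nq(x)$ is the expected number of experts on the least populated side of the truth.

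**Theorem 4.** *Fix $A$ and $\varepsilon\in(0,1)$. Let the experts be i.i.d. as above, with $k\le A\ln n$, and let $1\le m\le n$. With high probability, both of the following implications hold.*

*(a) If $nq(x)\le mn^{-\varepsilon}$, then every size $m'\ge m$ has at most $n^C$ local optima, and Algorithm 1 finds an optimal team of size $m'$ within $n^C$ iterations.*

*(b) If $m\ge n^\varepsilon$ and $nq(x)\ge mn^\varepsilon$, then at least $2^m$ teams of size $m$ are local optima with SSE at most $e^{-\varepsilon m/A}$.*

*If the model is samplable and the hypothesis of (b) holds with high probability, then finding a team within a factor $\exp(n^{\varepsilon/2})$ of $\mathrm{OPT}_m$ is lattice-hard.*

*Proof.* The last claim follows from (b) and Theorem 1 with $\gamma=\varepsilon/2$. Write $\ell=\ln n$ and $q=q(x)$. With high probability $\|x\|\le C(\sqrt k+\ell^{1/4})$. We estimate the optimum conditionally on such an $x$.

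**Part (a).** The Gaussian noise alone gives $q\ge\exp(-C(k+\sqrt\ell))$. Since $q\le n^{-\varepsilon}$, we have $k\ge c\ell$.

Let $\theta$ attain the depth. The law of $\langle y-x,\theta\rangle$ is a mixture of Gaussians with means $O(\sqrt\ell)$ and variances $\Theta(1)$. Its hazard rate on $(-\infty,0]$ is therefore $O(\sqrt\ell)$. So for a small constant $\zeta>0$,
$$\Pr\big(\langle y-x,\theta\rangle\ge-\zeta\sqrt\ell\big)\le n^{\varepsilon/2}q .$$
By Markov's inequality, with high probability at most $mn^{-\varepsilon/4}$ experts lie in this halfspace. Also, with high probability $\langle y_i-x,\theta\rangle\le C\sqrt\ell$ for all $i$. The average of $\langle y_i-x,\theta\rangle$ over any team of size $m'\ge m$ is then at most $-\zeta\sqrt\ell/2$. Hence $\mathrm{OPT}_{m'}\ge\zeta^2k/(4A)$.

Now intersect with the event of Theorem 3, which has high probability for every value of the parameters. Here $H=O(\ell)$, and (a) follows.

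**Part (b).** We first extract experts whose errors have mean zero. Write the error of an expert with parameters $(\mu,\sigma)$ as
$$y-x=z+g'/\ell,\qquad z=\mu-x+\sqrt{\sigma^2-\ell^{-2}}\,g,$$
with independent standard Gaussian vectors $g,g'$. Given $(\mu,\sigma)$, the probability that $\langle y-x,\theta\rangle\ge0$ is a normal tail at a point of size $O(\sqrt\ell)$. Passing from $y-x$ to $z$ moves this point by $O(\ell^{-3/2})$, and so changes the tail by a factor $1+o(1)$. Also $\Pr(\|z\|>\ell)\le e^{-c\ell^2}=o(q)$. Hence, for every unit vector $\theta$,
$$\Pr\big(\langle z,\theta\rangle\ge0,\ \|z\|\le\ell\big)\ge q/2. \tag{14}$$

Consider the measurable functions $\phi:\mathbb R^k\to[0,1]$ that vanish outside the ball of radius $\ell$ and have $\mathbb E\phi(z)=q/2$. The vectors $\mathbb E[\phi(z)z]$ form a convex set, which is compact by weak-* compactness. By (14), this set meets every closed halfspace through the origin: take a multiple of an indicator function. So it contains the origin. Choose $\phi$ with $\mathbb E[\phi(z)z]=0$, and mark expert $i$ with probability $\phi(z_i)$.

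With high probability at least $mR$ experts are marked, where $R=\lfloor n^\varepsilon/4\rfloor$. Given the marks, their errors are independent copies of $Z+g'/\ell$, where $\mathbb EZ=0$ and $\|Z\|\le\ell$. Let $\Gamma$ be the covariance matrix of this law, so that $\ell^{-2}I\preceq\Gamma\preceq2\ell^2I$. Let $p_j$ be the density of a sum of $j$ copies.

For all $j\ge1$ we have $p_j\le\ell^k$. For $m/2\le j\le m$, uniformly in $w$,
$$p_j(w)=\kappa_j\big(e^{-w^T\Gamma^{-1}w/2j}+o(1)\big),\qquad \kappa_j=\det(2\pi j\Gamma)^{-1/2}\ge e^{-C\ell^2}. \tag{15}$$
This follows by Fourier inversion. For $\|\theta\|\le j^{-2/5}$, the characteristic function of the sum is $\exp(-j\theta^T\Gamma\theta/2+O(\ell^3j^{-1/5}))$. Elsewhere, both it and its Gaussian counterpart have modulus at most $\exp(-j\|\theta\|^2/2\ell^2)$. The integral of this bound over that region is at most $\exp(-j^{1/5}/4\ell^2)=o(\kappa_j)$.

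Split $mR$ marked experts into $m$ groups of size $R$, and consider the $R^m$ teams with one member from each group. Let $X$ count those whose summed error lies in the cube $U=[-r,r]^k$, where $r=e^{-\varepsilon m/2A}$. By (15), each team is counted with probability $P=(1+o(1))\kappa_m\mathrm{vol}(U)$. Since $\mathrm{vol}(U)\ge n^{-\varepsilon m/2}$, we have $\mathbb EX\ge2^{m+1}$ for large $n$.

Condition on the errors of the members of one team. Another team that shares $j<m$ members with it is counted with probability at most $\mathrm{vol}(U)\sup p_{m-j}$. This is always at most $e^{C\ell^2}P$. For $j\le m/\ell^2$ it is at most $(1+o(1))P$, by (15) and $k\le A\ell$.

The overlap with a uniformly random team is binomial with parameters $m$ and $1/R$. It exceeds $m/\ell^2$ with probability at most $(e\ell^2/R)^{m/\ell^2}=o(e^{-C\ell^2})$. Hence
$$\mathbb EX^2\le\mathbb EX+(1+o(1))(\mathbb EX)^2,$$
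and $X\ge2^m$ with high probability by Chebyshev's inequality.

Each counted team has SSE at most $kr^2/m^2\le e^{-\varepsilon m/A}$. With high probability, the first forecasts of any two experts differ by at least $n^{-3}$. A swap then moves the summed error by more than $2\sqrt k\,r$, so every counted team is a local optimum. ∎

For free team size, apply (a) with $m=1$. Apply (b) with $m=\lceil n^{\varepsilon/3}\rceil$ and with $\varepsilon/3$ in place of $\varepsilon$. The problem is thus easy when $nq(x)\le n^{-\varepsilon}$. In a samplable model, it is lattice-hard to approximate within $\exp(n^{\varepsilon/6})$ when $nq(x)\ge n^\varepsilon$ with high probability.

### 4.2 The Normal Scenarios

After subtracting the mean of the outcome, and reading all draws as independent, the normal scenarios of Fazli et al. (2014) have the form
$$x_t=\sigma_0g_{0t},\qquad y_{it}=b_i+\sigma_ig_{it}. \tag{16}$$
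Here $b_i$ is uniform on $[-b,b]$, and $\sigma_i$ is uniform on $[\sigma_-,\sigma_+]$.

- **Normal1:** $b=0$ and $[\sigma_-,\sigma_+]=[1,2]$.
- **Normal2:** $b=0$ and $[\sigma_-,\sigma_+]=[1,7]$.
- **Normal3:** $b=2$ and $[\sigma_-,\sigma_+]=[1,2]$.

We allow any fixed rational values $b\ge0$, $\sigma_0>0$ and $0<\sigma_-\le\sigma_+$.

**Theorem 5.** *In model (16), let the team size be $\lceil n^\alpha\rceil$ for a fixed rational $\alpha\in(0,1)$, or let it be free and put $\alpha=0$. Fix $\varepsilon\in(0,1)$ and define*
$$k^*=2(1-\alpha)(\sigma_+/\sigma_0)^2\ln n .$$

*(a) Suppose that $k\ge(1+\varepsilon)k^*$, and that $b=0$ or $k=O(\log n)$. With high probability, Algorithm 1 finds an optimal team in time polynomial in $n$ and $k$.*

*(b) Suppose that $k\le(1-\varepsilon)k^*$, with $k$ efficiently computable from $n$. For some $c>0$, finding a team within a factor $\exp(n^c)$ of the optimum is lattice-hard.*

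*Proof.* First let $k=O(\log n)$. With high probability $\|x\|=\sigma_0\sqrt k+o(\sqrt{\ln n})$. For $\theta=x/\|x\|$ we have $\mathbb E\langle\mathbf 1,\theta\rangle^2=1$, so with high probability $\langle\mathbf 1,\theta\rangle=o(\sqrt{\ln n})$. This direction gives
$$q(x)\le\exp\big(-k\sigma_0^2/2\sigma_+^2+o(\ln n)\big).$$

Conversely, fix a small $\zeta>0$. For every unit vector $\theta$, with probability at least some $c_\zeta>0$ an expert has $b_i\langle\mathbf 1,\theta\rangle\ge0$ and $\sigma_i\ge\sigma_+-\zeta$. So $q(x)$ is at least $c_\zeta$ times the standard normal tail at $\|x\|/(\sigma_+-\zeta)$. As $\zeta$ is arbitrary, the two bounds give
$$nq(x)=n^{\alpha+(1-\alpha)(1-k/k^*)+o(1)} .$$
Theorem 4 and the remark after it now prove both parts.

It remains to treat $b=0$ when $k/\ln n$ exceeds a large constant. There, (3) gives $\mathrm{OPT}_m=\Omega(k)$ for all $m$, and Theorem 3 applies with $B=0$. ∎

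**The effect of the profile size.** For calibrated experts ($b=0$), a longer record makes the problem easier. Below $k^*$, many teams reproduce the outcomes almost exactly, and finding one is a lattice problem. Above $k^*$, every team leaves a large residual, and that residual nearly determines a ranking of the experts.

**The effect of the team size.** The value $k^*$ decreases with $\alpha$. On the same data, selecting a team of size $n^{0.1}$ can be lattice-hard while selecting one of size $n^{0.9}$ is easy.

## 5 Conclusion

We found a sharp threshold for Team Selection with i.i.d. experts, independent Gaussian noise and logarithmically many rounds. On one side, tabu search with backtracking finds the exact optimum in polynomial time. On the other, even a very weak approximation would solve worst-case lattice problems. For calibrated experts, the polynomial bound extends to every larger number of rounds. For arbitrary bounded means, with $k=\Omega(\log n)$ and optimum $\Omega(k)$, the time is $\exp(O(\sqrt{k\log n}))$, and this exponent is optimal under randomized Gap-ETH.

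These results are asymptotic, the constants in the exponents are large, and the objective is the error on past rounds. We have not analyzed the limited-memory search of Fazli et al. or their exponential scenario. It also remains open whether Normal3 is solvable in polynomial time when $k/\log n\to\infty$.
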